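# The Price of Blockwise Adaptivity: Optimal Dependence on the Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers such as Adam and its blockwise variants update each parameter block from its own gradients, and ignore the scale of these gradients. On smooth nonconvex problems, the analysis of Zheng and Kwok allows such a method with $B$ blocks to be $B$ times slower than SGD. In this paper, we determine how far this factor can be reduced. For their algorithm, a factor of order $B$ is necessary under every stepsize schedule. A new blockwise method reduces it to $O(\sqrt B\log^2B)$. Conversely, every method that applies a common scale-invariant rule to all blocks loses a factor $\Omega(\sqrt B)$, whatever its memory and computation. Up to logarithmic factors, this holds for all block sizes. In particular, the optimal dimension dependence of such coordinate-wise methods is $\sqrt d$, while Adam with a small stabilizer loses a factor $d$.

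## 1 Introduction

Deep networks are usually trained with stochastic gradient descent (SGD) or with adaptive methods such as Adagrad [2] and Adam [3]. Zheng and Kwok [1] proposed sharing one adaptive stepsize within each of $B$ parameter blocks. Their algorithm, BAGM, ranges from a global stepsize ($B=1$) to Adam ($B=d$). Related designs are now used to save optimizer memory [4].

Consider the problem
$$\min_{\theta\in\mathbb R^d}F(\theta)=\mathbf E_z[f(\theta;z)],$$
where $F$ is $L$-smooth with initial gap $\Delta$, and the stochastic gradients have second moment at most $\sigma^2$. SGD finds a point with gradient norm $\varepsilon$ in $O(T_*)$ iterations [5], where
$$T_*=\Delta L\sigma^2/\varepsilon^4 .$$
The guarantee for BAGM can be larger by a factor $B$. This factor could come from the analysis, from the algorithm, or from blockwise adaptivity itself.

In this paper, we separate the three possibilities. The analysis is tight in $B$, the algorithm can be improved by a factor of nearly $\sqrt B$, and the remaining factor $\sqrt B$ is unavoidable. For small $\varepsilon$, the worst-case bounds are as follows.

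| Method | Iterations divided by $T_*$ | Source |
|---|---|---|
| BAGM, when $\sigma^2\le\Delta L$ | $\tilde O(B)$ | [1] |
| BAGM, any schedule, small stabilizer | $\Omega(B)$ | Proposition 1 |
| Any method in Definition 1, block size $\gtrsim\log^2(BT_*)$ | $\Omega(\sqrt B)$ | Corollary 1 |
| The same with equal multipliers, any block size | $\tilde\Omega(\sqrt B)$ | Corollary 1 |
| Algorithm 1, any partition | $O(\sqrt B\log^2(1+B))$ | Corollary 2 |

**Notations.** The norm $\|\cdot\|$ is Euclidean, $x_+=\max(x,0)$, and $0/0=0$. A subscript $b$ selects block $b$, which has size $d_b$. The expectation $\mathbf E_t$ is conditional on everything before the $t$th sample, including the query $\theta_t$. The letters $c$ and $C$ denote small and large universal constants, and a tilde hides logarithmic factors.

## 2 Related Work

With stepsizes $\eta_t\ge0$, weights $a_t>0$, momentum parameters $\beta_t\in[0,\beta]$ with $\beta<1$, and stabilizer $\nu\ge0$, BAGM starts from $\theta_1=m_0=0$ and performs
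$$\hat v_{t,b}=\frac{\sum_{i\le t}a_i\|g_{i,b}\|^2}{d_b\sum_{i\le t}a_i},\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad \theta_{t+1,b}=\theta_{t,b}-\frac{\eta_tm_{t,b}}{\sqrt{\hat v_{t,b}}+\nu}.$$
For equal blocks, constant weights and tuned $\eta_t=\eta/\sqrt t$, Theorem 1 of [1] gives the complexity $\tilde O(B(\Delta L\sigma^2+\sigma^4)/\varepsilon^4)$. Later analyses of coordinate-wise methods [6, 7] also lose at least a factor $d$ in the Euclidean worst case. Adaptivity can help under other geometries [7, 8], which we do not consider.

The complexity $T_*$ is optimal among all algorithms under bounded variance [10], by an extension of the chain construction in [9]. Since SGD attains it, this bound cannot detect a cost of adaptivity. Other lower bounds concern particular algorithms, such as SGD [11], Adagrad [7, 13], and signSGD and Muon [14], or obtain their dimension dependence from a non-Euclidean problem class [15]. Block-local scale-invariant rules are studied as a class in [16], with regard to equivariance. To our knowledge, no complexity lower bound growing with $B$, and no upper bound sublinear in $B$, was known for this class in the Euclidean setting.

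We borrow several tools. Raising the function between the iterates of a known run follows [7, 11, 12]. Random hidden directions, soft projection and Bernoulli masking come from [9, 10]. Querying a random point of each step is the online-to-nonconvex conversion of [17]. Exponential responses to accumulated gradients are familiar in online learning [18, 19, 20], as is clipping at a running scale [21].

## 3 Limits of Blockwise Adaptive Descent

### 3.1 Blockwise vs Global Adaptivity

We use the problem class of [1].

**Assumption 1.** $F$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** The gradient $g_t=\nabla f(\theta_t;z_t)$ is unbiased, and $\mathbf E_z\|\nabla_bf(\theta;z)\|^2\le s_b^2$ for all $\theta$ and $b$.

We call $s=(s_1,\dots,s_B)$ the *profile*. In the notation of [1], $s_b^2=d_b\sigma_b^2$. A problem has *parameters* $(\Delta,L,\sigma)$ if both assumptions hold for some profile with $\|s\|\le\sigma$. In the lower bounds, all blocks have the same size $d_0$.

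**Definition 1.** A method is *blockwise adaptive* if
$$\theta_{t,b}=\lambda_bA_t(g_{1,b},\dots,g_{t-1,b};\omega)\quad\text{for all }t,b.$$
Here $\lambda_b>0$ are fixed stepsize multipliers and $\omega$ is a shared random seed. The measurable maps $A_t$ are unchanged when all their gradient arguments are multiplied by one positive number.

The maps and multipliers may depend on $B,\Delta,L,\sigma$ and $\varepsilon$. With zero stabilizers, the definition covers BAGM, Adagrad, Adam, signSGD and Lion, and also Muon and Shampoo on layers of equal shape. It excludes global gradient clipping and independent randomness in different blocks.

Neither of its two main requirements is costly alone. SGD treats the blocks separately, and Algorithm 1 below with $B=1$ is scale-invariant. Both need $O(T_*)$ iterations for small $\varepsilon$. BAGM combines the two requirements, and pays a factor $B$.

**Proposition 1.** Let $B\ge2$, and let $s$ be a profile with extreme entries $s_{\min}$ and $s_{\max}$. Suppose that
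$$\varepsilon\le\min\Big\{\frac{s_{\min}}6,\frac{(1-\beta)^2\sqrt{\Delta L}}{16}\Big\},\qquad \nu\le\frac{\varepsilon^2}{s_{\max}B\sqrt{d_0}}.$$
For any fixed sequences $\{\eta_t\},\{a_t\},\{\beta_t\}$, there is a problem satisfying Assumptions 1–2 on which, with probability at least $1/2$, BAGM has
$$\|\nabla F(\theta_t)\|\ge\varepsilon\quad\text{for all }t\le\frac{(B-1)\Delta Ls_{\max}^2}{144\,\varepsilon^4}.$$

When one block carries half of $\sigma^2$, this is $\Omega(BT_*)$. Thus, for $\sigma^2\le\Delta L$, the bound of [1] is tight up to logarithms. In the low-noise regime, no other deterministic rule does better.

**Proposition 2.** Let $B\ge2$ and $\varepsilon\le\sqrt{\Delta L}/4$. For every deterministic blockwise adaptive method, there is a noiseless problem with parameters $(\Delta,L,3\varepsilon)$ on which $\|\nabla F(\theta_t)\|\ge\varepsilon$ for all $t\le(B-1)\Delta L/(16\varepsilon^2)$.

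### 3.2 Lower Bound for All Blockwise Adaptive Methods

The next theorem allows randomized rules. The price is governed by the angle between the multipliers and the profile.

**Theorem 1.** Fix a blockwise adaptive method and a positive profile $s$. Let
$$\sigma=\|s\|,\qquad\kappa=\frac{\|\lambda\|\,\|s\|}{\langle\lambda,s\rangle},\qquad \ell=\log(2+\kappa T_*).$$
Suppose that $d_0\ge C\ell^2$ and $\varepsilon\ell^3\le c\min\{\sqrt{\Delta L},s_{\min}\}$. Then there is a problem satisfying Assumptions 1–2 on which, with probability at least $1/2$,
$$\|\nabla F(\theta_t)\|\ge\varepsilon\quad\text{for all }t\le c\,\kappa\,T_*.$$

For equal multipliers, $\kappa=\sqrt{1+\mathrm{CV}^2}$, where CV is the coefficient of variation of the $s_b$. Zheng and Kwok use low variability *within* blocks to argue for merging coordinates. Theorem 1 shows that variability *between* blocks has a worst-case cost for every rule.

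The proof feeds proportional gradients to all blocks, so that they move in lockstep. Only a fraction $1/\kappa$ of the resulting motion is aligned with the gradient. The objective can then change direction $\kappa$ times as often per unit of decrease.

Choosing the worst profile, and grouping small blocks, gives the following.

**Corollary 1.** Let $\ell=\log(2+BT_*)$ and $k=\lceil C\ell^2/d_0\rceil$. Suppose that $k\le B$ and $\varepsilon\ell^3\le c\min\{\sqrt{\Delta L},\sigma/B\}$. Consider any blockwise adaptive method, with equal multipliers if $k>1$. There is a problem with parameters $(\Delta,L,\sigma)$ on which, with probability at least $1/2$,
$$\|\nabla F(\theta_t)\|\ge\varepsilon\quad\text{for all }t\le c\,k^{-3/2}\sqrt B\,T_*.$$

For coordinate-wise methods, this is $\Omega(\sqrt d\,T_*/\ell^3)$.

### 3.3 Blockwise Adaptivity with Sinh Momentum

To approach this bound, a block must take a long step when its gradients are consistent, and a much shorter one otherwise. We obtain this behavior by passing the momentum through $\sinh$, and call the method BASM. Like BAGM, it stores only $O(B)$ scalars to estimate gradient scales.

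**Algorithm 1 (BASM).**

*Input:* $\eta>0$, an integer $W\ge1$, and a multiple $T\ge4W$ of $W$.

*Initialize:* $R=\operatorname{arsinh}\sqrt B$, $Q=\cosh R$, $J=T/(4W)$, $\gamma=1/(Q\sqrt J)$, $x_1=m_1=0$, and $h_{1,b}=v_{0,b}=0$.

*For* $t=1,\dots,T$, with every line indexed by $b$ applied to all blocks:

1. $u_{t,b}=-\eta\sinh(\|m_{t,b}\|)\,m_{t,b}/\|m_{t,b}\|$.
2. Draw $\omega_t$ uniformly from $[0,1]$. Set $\theta_t=x_t+\omega_tu_t$ and $x_{t+1}=x_t+u_t$.
3. Sample $g_t$ at $\theta_t$, and set $c_{t,b}=g_{t,b}/\max\{h_{t,b},\|g_{t,b}\|\}$.
4. Obtain $m_{t+1,b}$ by rescaling $m_{t,b}+c_{t,b}$ to length $\min\{R,(\|m_{t,b}+c_{t,b}\|-1/W)_+\}$.
5. $v_{t,b}=v_{t-1,b}+\|g_{t,b}\|^2$.
6. $h_{t+1,b}=\max\Big\{\sqrt{v_{t,b}/J},\ \ h_{t,b}+\gamma\cosh(\|m_{t,b}\|)\big(\langle g_{t,b},c_{t,b}\rangle-\tfrac{h_{t,b}}{4W}\big)\Big\}$.

Multiplying the gradients of a block by a positive number rescales its $h$ and $v$, and leaves $c$, $m$ and $u$ unchanged. Hence BASM is blockwise adaptive.

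The clipping level $h$ reacts faster when the step is long. This lets the method absorb rare large gradients without knowing $s_b$.

### 3.4 Convergence Analysis

**Theorem 2.** Let $\Lambda=\log(1+B)$. For any partition into $B$ blocks and any problem with parameters $(\Delta,L,\sigma)$, BASM satisfies
$$\frac1T\sum_{t=1}^T\mathbf E\|\nabla F(\theta_t)\|\le\frac{\Delta}{\eta\sqrt B\,T}+L\eta BW+\frac{45\Lambda\sigma}{\sqrt W}+26\,\sigma\sqrt{\frac BT}.$$

**Corollary 2.** Let $\varepsilon\le\sigma$, $W=\lceil(180\Lambda\sigma/\varepsilon)^2\rceil$ and $\eta=\varepsilon/(4LBW)$. The average above is at most $\varepsilon$ for some
$$T=O\big(\sqrt B\,\Lambda^2\,T_*+B\sigma^2/\varepsilon^2\big).$$

Indeed, each of the four terms is at most $\varepsilon/4$ once $T\ge\max\{16\sqrt B\Delta LW,\,104^2B\sigma^2\}/\varepsilon^2$. The tuning does not use the profile, and is unchanged when the loss and $\varepsilon$ are rescaled together.

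The first term dominates when $\varepsilon^2\le\Delta L/\sqrt B$. Corollaries 1 and 2 then match up to logarithmic factors. Moreover, Proposition 2 shows that a guarantee of this form requires randomization.

## 4 Conclusion

In this paper, we showed that the worst-case price of blockwise adaptivity in smooth nonconvex optimization is $\sqrt B$, up to logarithmic factors. BAGM pays $B$, and a sinh response with one shared random number per step achieves the optimal exponent. The lower bound assumes a common rule and a shared seed. Whether independent randomness across blocks can beat $\sqrt B$ remains open, as does the exact logarithmic factor.

## References

[1] S. Zheng, J. T. Kwok. Blockwise adaptivity: Faster training and better generalization in deep learning. arXiv:1905.09899, 2019.

[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

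[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[4] Y. Zhang et al. Adam-mini: Use fewer learning rates to gain more. ICLR, 2025.

[5] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[6] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[7] R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

[8] S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. ICLR, 2025.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[10] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

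[11] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[12] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[13] M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.

[14] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

[15] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

[16] B. J. Kim. Same function, different trajectory: No standard optimizer is equivariant to Transformer reparameterization. arXiv:2610.18085, 2026.

[17] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

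[18] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

[19] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[20] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.

[21] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.

## A Proofs of Propositions 1 and 2

Let $e$ and $e'$ be unit vectors supported on block 1 and on the other blocks, respectively. Write $x=\langle e,\theta\rangle$ and $y=\langle e',\theta\rangle$. For $0<\gamma\le\rho$ and a finite nonempty set $Y\subset\mathbb R$, define
$$\phi(y)=\int_0^y\min\{\rho,\tfrac L2\operatorname{dist}(r,Y)\}\,dr,\qquad U=-\varepsilon x-\gamma y+\phi(y),\qquad F=\chi(U),$$
where $\chi(0)=0$ and $\chi'(u)=\min\{1,(u/\Delta+3/2)_+\}$.

**Lemma 1.** If $\varepsilon^2+\rho^2\le\Delta L/2$, then $F$ satisfies Assumption 1, $|\partial_xF|\le\varepsilon$ and $|\partial_yF|\le\rho$. Moreover, $\nabla F=-\varepsilon e-\gamma e'$ whenever $y\in Y$ and $U\ge-\Delta/2$.

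*Proof.* We have $F(0)=0$ and $\chi\ge-\Delta$. The function $U$ is $L/2$-smooth with $\|\nabla U\|^2\le\varepsilon^2+\rho^2$, and $\chi'\in[0,1]$ is $1/\Delta$-Lipschitz. So $F$ has smoothness at most $L/2+(\varepsilon^2+\rho^2)/\Delta\le L$. The other claims follow by differentiation. ∎

### A.1 Proof of Proposition 1

Assume $s_1=s_{\max}$. Let $e'$ have equal entries on its support, and set $\rho=6\varepsilon$ and $\gamma=\varepsilon^2/(s_1\sqrt{B-1})\le\varepsilon$. Take
$$f(\theta;\xi)=F(\theta)-(s_1\xi-\varepsilon)x,\qquad \xi\in\{\pm1\},\quad\mathbf E\xi=\varepsilon/s_1.$$
The noise has variance $s_1^2-\varepsilon^2$, so Lemma 1 gives both assumptions.

Consider the virtual run of BAGM on the gradients $-s_1\xi_te-\gamma e'$, up to the stated horizon $T$. Every $\hat v_{t,b}$ is constant in this run. Hence the steps $l_t=y_{t+1}-y_t\ge0$ are deterministic, and we take $Y=\{y_1,\dots,y_T\}$. By Lemma 1, it suffices to show that $U\ge-\Delta/2$ along the virtual run with probability at least $1/2$, since the real run then coincides with it.

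The update rule and the bound on $\nu$ give
$$x_{t+1}-x_t=k\,l_t\sum_{j=0}^{t-1}\pi_{t,j}\xi_{t-j},\qquad k=\frac{s_1}{s_1/\sqrt{d_0}+\nu}\cdot\frac{\gamma/\sqrt{(B-1)d_0}+\nu}{\gamma}\le\frac2{\sqrt{B-1}}.$$
Here the normalized momentum weights $\pi_{t,j}\ge0$ sum to one and satisfy $\pi_{t,j}\le\beta^j/(1-\beta)$.

If $l_t>4\rho/L$, then $\phi$ rises by at least $\rho l_t/2\ge(\varepsilon k+\gamma)l_t$, so $U$ does not decrease. Otherwise, call the step short. In a short step $\phi$ rises by $Ll_t^2/8$. With $\bar\xi=\xi-\mathbf E\xi$, the decrease of $U$ is then at most
$$\Big(3\gamma l_t-\frac{Ll_t^2}{16}\Big)+Z_t\le\frac{36\gamma^2}L+Z_t,\qquad Z_t=\varepsilon kl_t\sum_j\pi_{t,j}\bar\xi_{t-j}-\frac{Ll_t^2}{16}.$$
The terms $36\gamma^2/L$ sum to at most $\Delta/4$.

Write
$$Z_t=\sum_{j\ge0}(1-\beta)\beta^j\big(b_{t,j}\bar\xi_{t-j}-Ll_t^2/16\big),$$
where $|b_{t,j}|\le2\varepsilon l_t/(1-\beta)^2$, and $b_{t,j}=0$ for $j\ge t$. Let $\mu=L(1-\beta)^4/(32\varepsilon^2)$. For fixed $j$, let $M_t$ be the partial sums of the bracket over short steps, starting from zero. By Hoeffding's lemma, $e^{\mu M_t}$ is a supermartingale. Ville's inequality gives $\mathbf E\sup_tM_t\le1/\mu\le\Delta/8$.

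Averaging over $j$ and applying Markov's inequality, all partial sums of the $Z_t$ are at most $\Delta/4$ with probability at least $1/2$. ∎

### A.2 Proof of Proposition 2

Let $\lambda_1$ be the smallest multiplier, and let $\bar\lambda=\|(\lambda_2,\dots,\lambda_B)\|$. Fix a unit vector $u\in\mathbb R^{d_0}$, and take
$$e=(u,0,\dots,0),\qquad e'=(0,\lambda_2u,\dots,\lambda_Bu)/\bar\lambda,\qquad\gamma=\varepsilon\lambda_1/\bar\lambda\le\varepsilon/\sqrt{B-1},\qquad\rho=2\gamma.$$
Run the method on the constant gradient $-\varepsilon e-\gamma e'$ up to the stated horizon $T$, and let $Y=\{y_1,\dots,y_T\}$. By scale invariance, $\theta_{t,b}=\lambda_bA_t(-u,\dots,-u)$, so $\varepsilon x_t=\gamma y_t$. Therefore
$$U(\theta_t)=-\int_0^{y_t}(\rho-\phi')\ge-T\cdot\frac{2\rho^2}L\ge-\frac\Delta2,$$
because each point of $Y$ contributes at most a triangle of area $2\rho^2/L$. By Lemma 1, this is the actual run on $F$. The profile satisfies $\|s\|^2\le\varepsilon^2+\rho^2\le9\varepsilon^2$. ∎

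## B Proof of Theorem 1

We first build a hard function on one block, and then lift it to $B$ blocks. The lift requires a small Lipschitz constant. The chains of length $N$ in [9, 10] have Lipschitz constant of order $\sqrt N$ and polynomial dimension. We instead use a multiscale chain, resembling a binary counter, for which both quantities are polylogarithmic.

Fix smooth nondecreasing functions $S,\varphi,H:\mathbb R\to[0,\infty)$ with compactly supported derivatives, such that

- $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$;
- $\varphi'=1$ on $[-15,2]$ and $\varphi'=0$ on $[5,\infty)$;
- $H=0$ on $(-\infty,1]$, $H'=1$ on $[2,4]$, and $H'=0$ on $[5,\infty)$.

Let $r_k=2^k/(k+1)^2\ge4/9$. We define functions $P_k$ and $q_k$ of an ordered list of scalar variables, called *keys*.

At level 0 there is one key $z$, called a *leaf*. Set $P_0=q_0=\varphi(z)$ and $M_0=\sup\varphi$.

At level $k\ge1$, the list is $(z,\alpha,z',\alpha')$. Here $z$ and $z'$ are two lists of level $k-1$, with last entries $z_{\rm end}$ and $z'_{\rm end}$, and $\alpha,\alpha'$ are new keys of level $k$. Put $\bar M_k=M_{k-1}+r_k\sup\varphi$ and $M_k=2\bar M_k+r_k\sup H$, and define
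$$\begin{aligned}
P_{\rm left}&=P_{k-1}(z)+r_kS(z_{\rm end}-1)\varphi(\alpha),\\
P_{\rm right}&=P_{k-1}(z')+r_kS(z'_{\rm end}-1)\varphi(\alpha'),\\
P_k&=r_kH(\alpha)+\bar M_k-(1-S(\alpha-2))(\bar M_k-P_{\rm left})+S(\alpha-3)P_{\rm right},\\
q_k&=(1-S(\alpha-2))\,q_{k-1}(z)+S(\alpha-3)\,q_{k-1}(z').
\end{aligned}$$
The keys fall into $2k+1$ *slots*. One slot holds all leaves. For each level $j\ge1$, one slot holds all keys of type $\alpha$, and another holds all keys of type $\alpha'$.

**Lemma 2.**

(a) $0\le P_k\le M_k\le C2^k$. Each partial derivative of $P_k$ is nonnegative, and vanishes when its key is at least $5$.

(b) At any point, at most one key per slot has a nonzero partial derivative.

(c) If all keys are at least $-15$ and the last is at most $2$, then some key, of level $j$ say, has partial derivative at least $r_j$.

(d) On the region where a leaf and all later keys are below $1$, the functions $P_k$ and $q_k$ do not depend on the later keys, and $P_k-q_k$ does not depend on that leaf either.

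*Proof.* (a) This follows by induction, since every term given by the product rule is nonnegative and $\sum_kr_k2^{-k}<\infty$.

(b) The coefficients $1-S(\alpha-2)$ and $S(\alpha-3)$ are never both nonzero. So at most one of the lists $z,z'$ has nonzero derivatives, and induction applies.

(c) The case $k=0$ is clear. If $\alpha\le2$, the coefficient of $P_{\rm left}$ is one. Then either $z_{\rm end}\le2$ and induction applies, or $S(z_{\rm end}-1)=1$ and $\partial_\alpha P_k\ge r_k$. If $2\le\alpha\le4$, then $\partial_\alpha P_k\ge r_kH'(\alpha)=r_k$. If $\alpha\ge4$, the coefficient of $P_{\rm right}$ is one, and the first argument applies to $z'$ and $\alpha'\le2$.

(d) Expand $P_k$ as a sum of products. Each product has at most one factor $\varphi$, and $q_k$ is the sum of those in which this factor belongs to a leaf. Every other factor is constant while its key is below $1$. For each key except the first, its factor $\varphi$ is multiplied by a factor that vanishes when the preceding key is below $1$. This is $S(\alpha-3)$ for a leaf, and $S(z_{\rm end}-1)$ or $S(z'_{\rm end}-1)$ for other keys. The claim follows. ∎

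Fix $K\ge1$ and $N=2^K$. There are $N$ leaves and fewer than $3N$ keys. We now let all keys in a slot share one copy of $\mathbb R^n$.

For a closed convex set $\mathcal C$, let $\Psi_{\mathcal C}$ be the Moreau envelope of the distance $\delta$ to $\mathcal C$. It equals $\delta^2/2$ if $\delta\le1$, and $\delta-1/2$ otherwise. It is 1-Lipschitz and 1-smooth, with gradient $(X-\operatorname{proj}_{\mathcal C}X)/\max\{1,\delta\}$.

Let $X\in(\mathbb R^n)^{2K+1}$ have one component per slot. Give each key its own unit vector $u$. If the key has level $j$, assign it the value
$$\langle u,x\rangle-\tfrac12\Psi_{\{\|\cdot\|\le10\}}(x),\qquad x=X_{\rm slot}/r_j.\tag{1}$$
This turns $P_K$ and $q_K$ into functions $P$ and $q$ of $X$. Let $\mathcal C$ be the product over slots of the balls of radius $10r_j$, and put $\Phi=\Psi_{\mathcal C}-P$.

**Lemma 3.** There is a universal $C_0\ge1$ such that $\Phi$ is $C_0$-smooth and $G$-Lipschitz with $G=C_0K^3$. Also $\Phi(0)\le0$, $\Phi\ge-C_0N$ and $\|\nabla q\|\le C_0$. If the last key is at most $2$ at $X$, then $\|\nabla\Phi(X)\|\ge1/2$.

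*Proof.* As a function of $X$, each factor $S$, $\varphi$ or $H$ of a level-$k$ key has gradient at most $C/r_k$ and smoothness at most $C/r_k^2$. The coefficients of $P_{\rm left}$ and $P_{\rm right}$ sum to at most one, and $1/2\le r_k/r_{k-1}\le2$. By the product rule, with Hessians taken almost everywhere, the Lipschitz and smoothness constants of $P_k$ can be chosen to satisfy
$$G_k=G_{k-1}+C2^k/r_k,\qquad L_k=L_{k-1}+C(G_k/r_k+2^k/r_k^2).$$
Thus $G_k\le C(k+1)^3$, and the increments $L_k-L_{k-1}\le C(k+1)^52^{-k}$ are summable. Likewise, $0\le q_k\le\sup\varphi$, and its Lipschitz constant has summable increments $C/r_k$. The bounds on the values of $\Phi$ follow from Lemma 2(a).

Now fix a slot, and let $\hat x=x/\|x\|$. The gradient of $\Psi_{\mathcal C}$ in this slot is $\pi\hat x$ for some $\pi\ge0$. By Lemma 2(b),
$$-\nabla_{\rm slot}\Phi=au-(a\mu+\pi)\hat x,$$
where $a\ge0$ is the only possibly nonzero partial derivative divided by $r_j$, and $\mu\in[0,1/2]$.

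If $\|x\|\le10$, then $\mu=\pi=0$. If $\|x\|>10$ and $a>0$, the key is below $5$, so (1) gives $\langle u,\hat x\rangle\le1/2$. Since $a^2+b^2-ab\ge\frac34\max(a,b)^2$ for $a,b\ge0$, in every case
$$\|\nabla_{\rm slot}\Phi\|\ge\tfrac12\max\{a,\pi\}.$$

If $\operatorname{dist}(X,\mathcal C)\ge1$, the values $\pi^2$ sum to one over the slots, and we are done. Otherwise $\|x\|\le13$ in every slot, so all keys are at least $-15$. Lemma 2(c) then gives a slot with $a\ge1$. ∎

**Lemma 4.** Let $p\in(0,1]$ and $n\ge288\log(3N^2/p)$. Suppose a randomized algorithm queries points $X_t$ and receives
$$\hat g_t=\nabla\Phi(X_t)+(1-\xi_t/p)\nabla q(X_t),$$
with independent $\xi_t\sim\mathrm{Bernoulli}(p)$. The unit vectors can be fixed so that, with probability at least $1/2$, $\|\nabla\Phi(X_t)\|\ge1/2$ for all $t\le T:=\lfloor N/(4p)\rfloor$.

*Proof.* Draw the unit vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $I_t=\xi_1+\dots+\xi_t$. Let $\mathcal K_i$ be the set of keys preceding leaf $i+1$, or all keys if $i\ge N$.

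Consider a simulated run in which response $t$ is computed with every key outside $\mathcal K_{I_t}$ replaced by the constant $0$. Given the seed and all the $\xi_t$, its query $X_t$ is independent of the vectors outside $\mathcal K_{I_{t-1}}$. For each such vector, Hoeffding's inequality gives
$$\Pr\big(\langle u,x\rangle>\|x\|/12\big)\le e^{-n/288}.$$
If $\langle u,x\rangle\le\|x\|/12$, the value (1) is at most $11/12$. By a union bound, with probability at least $3/4$, all keys outside $\mathcal K_{I_{t-1}}$ are below $1$ near $X_t$, for every $t\le T$.

On this event, Lemma 2(d) shows that the simulated responses equal the true ones. Indeed, leaf $I_{t-1}+1$ has no effect if $\xi_t=0$, and belongs to $\mathcal K_{I_t}$ if $\xi_t=1$. Later keys have no effect in either case. So the two runs coincide.

By Markov's inequality, $I_T<N$ with probability at least $3/4$. On both events, the last key is below $1$ at every query, and Lemma 3 applies. Averaging yields a fixed choice of unit vectors. ∎

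### B.1 Proof of Theorem 1

*The lift.* Absorb $\|\lambda\|$ into $A_t$, so that $\|\lambda\|=1$. Let $w=s/\sigma$, so that $\langle w,\lambda\rangle=1/\kappa$. Regard $\Phi$ and $q$ as functions on $\mathbb R^{d_0}$ that ignore any extra coordinates. Define
$$y=\sum_b\lambda_b\theta_b,\qquad e=\sum_b(w_b-\lambda_b/\kappa)\theta_b,\qquad\tau(e)=\frac e{\sqrt{1+\|e\|^2/G^2}}.$$
Both linear maps are 1-Lipschitz, because $w-\lambda/\kappa$ is the component of $w$ orthogonal to $\lambda$. Also $\|\tau\|\le G$, $\|D\tau\|\le1$, $D\tau(0)=I$, and $D\tau$ is $C/G$-Lipschitz. Put
$$\tilde F(\theta)=\Phi(y+\tau(e))-(1-1/\kappa)\Phi(y),\qquad \tilde f(\theta;\xi)=\tilde F(\theta)+\frac{1-\xi/p}{\kappa}\,q\Big(\kappa\sum_bw_b\theta_b\Big).$$

By Lemma 3 and the chain rule, $\tilde F$ is $C_1$-smooth for a universal $C_1\ge1$. Here the factor $1/G$ from $\tau$ cancels the Lipschitz constant of $\Phi$. Moreover,
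$$\tilde F(0)\le0,\qquad\tilde F\ge\Phi(y)/\kappa-G^2\ge-C_0N/\kappa-G^2,\qquad\|\nabla_b\tilde F\|\le G(w_b+2\lambda_b)\le3G.$$
The noise in block $b$ has variance at most $C_0^2w_b^2/p$.

If $\theta_b=\lambda_bX$ for all $b$, then $y=\kappa\sum_bw_b\theta_b=X$ and $e=0$. Differentiating at such a point gives
$$\nabla_b\tilde F(\theta)=w_b\nabla\Phi(X),\qquad\nabla_b\tilde f(\theta;\xi)=w_b\big[\nabla\Phi(X)+(1-\xi/p)\nabla q(X)\big].\tag{2}$$

*Scaling.* Set
$$r=2C_1\varepsilon/L,\qquad f(\theta;\xi)=2\varepsilon r\,\tilde f(\theta/r;\xi),\qquad p=8C_0^2\varepsilon^2/\sigma^2.$$
Let $N$ be the largest power of two not exceeding $\kappa\Delta L/(8C_0C_1\varepsilon^2)$. The hypotheses ensure that $N\ge2$, $p\le1$, $G\le C\ell^3$, and $d_0\ge(2K+1)n$ for the smallest $n$ allowed in Lemma 4.

The objective $F=\mathbf Ef$ is $L$-smooth, and its gap is at most $\Delta/2+4C_1\varepsilon^2G^2/L\le\Delta$. Also,
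$$\mathbf E\|\nabla_bf\|^2\le36\varepsilon^2G^2+s_b^2/2\le s_b^2.$$
So both assumptions hold.

*The run.* Apply Lemma 4 to the algorithm $X_t=A_t(\hat g_1,\dots,\hat g_{t-1};\omega)/r$. We claim that $\theta_{t,b}=r\lambda_bX_t$ for all $t$ and $b$. If this holds before time $t$, then (2) gives $g_{i,b}=2\varepsilon w_b\hat g_i$ for $i<t$. Scale invariance then gives the claim at time $t$.

Consequently, $\|\nabla F(\theta_t)\|=2\varepsilon\|\nabla\Phi(X_t)\|$. With probability at least $1/2$, this is at least $\varepsilon$ for all $t\le N/(4p)$. Finally, $N/(4p)\ge c\kappa T_*$. ∎

### B.2 Proof of Corollary 1

Form $B'=\lfloor B/k\rfloor\ge B/(2k)$ groups of $k$ blocks, and let the loss ignore the remaining blocks. The method is blockwise adaptive with respect to the groups. Normalize their multipliers so that $\|\lambda\|=1$.

Give the group with the smallest multiplier the profile entry $a$, and every other group the entry $a/B'$. Choose $a$ so that this profile $s'$ has norm $\sigma/\sqrt k$. Then
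$$a\le\|s'\|\le\sqrt2a,\qquad a/B'\le\langle\lambda,s'\rangle\le2a/\sqrt{B'}.$$
Hence $\sqrt{B'}/2\le\kappa\le\sqrt2B'$ and $s'_{\min}\ge\sigma/(\sqrt2B)$. Theorem 1 applies, and gives the horizon $c\sqrt{B'}\,T_*/k$.

Each original block inherits the moment bound of its group. So the original profile has squared norm at most $k\|s'\|^2=\sigma^2$. ∎

## C Proof of Theorem 2

In Lemmas 5 and 6 we fix a block, drop its index, and write $s$ for $s_b$. Define
$$a_t=\cosh\|m_t\|\in[1,Q],\qquad\psi_t=\langle g_t,c_t\rangle,\qquad n_t=\sqrt{v_t/J},\qquad e_t=(\|m_t+c_t\|-1/W-R)_+.$$
Thus $e_t$ is the length removed by the cap $R$. Checking the cases $\|g_t\|\le h_t$ and $\|g_t\|>h_t$ gives
$$\psi_t=\min\{\|g_t\|,\|g_t\|^2/h_t\}=h_t\|c_t\|^2+\|g_t-h_tc_t\|.\tag{3}$$
Since $h_t\ge n_{t-1}$, step 6 implies
$$\gamma a_t\Big(\psi_t-\frac{h_t}{4W}\Big)\le h_{t+1}-h_t\le\gamma a_t\psi_t+n_t-n_{t-1}.\tag{4}$$
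Note also that $\gamma Q=1/\sqrt J\le1$.

**Lemma 5.** For all $t\le T+1$, $(\mathbf Eh_t^2)^{1/2}\le6s\sqrt W$.

*Proof.* Let $h_*=2s\sqrt W$ and $y_t=(h_t-n_{t-1}-h_*)_+$. By step 6,
$$y_{t+1}\le\Big(y_t+\gamma a_t\big(\psi_t-\tfrac{h_t}{4W}\big)\Big)_+.$$
If $y_t>0$, then $h_t>h_*$, so $\mathbf E_t\psi_t\le s^2/h_t\le h_t/(4W)$. Hence $y_{t+1}\le|y_t+\gamma a_t(\psi_t-\mathbf E_t\psi_t)|$. If $y_t=0$, then $y_{t+1}\le\gamma a_t\psi_t$.

In both cases $\mathbf E_ty_{t+1}^2\le y_t^2+s^2/J$. Thus $\mathbf Ey_t^2\le Ts^2/J=h_*^2$. Also $\mathbf En_{t-1}^2\le h_*^2$. The claim follows from $h_t\le y_t+n_{t-1}+h_*$. ∎

**Lemma 6.** Let $p_t=-u_t/\eta$. On every sample path,
$$\sum_{t=1}^T\langle g_t,p_t\rangle\ge\sqrt B\sum_{t=1}^Th_te_t-\frac1W\sum_{t=1}^Th_t-6Q\sqrt J\,h_{T+1}.$$

*Proof.* The function $m\mapsto\cosh\|m\|$ has gradient $p_t$ at $m_t$, and its Hessian has norm at most $\cosh\|m\|$. As $\|c_t\|\le1$,
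$$\cosh\|m_t+c_t\|\le a_t+\langle p_t,c_t\rangle+2a_t\|c_t\|^2.$$

Let $\rho=(\|m_t+c_t\|-1/W)_+$. Since $e^{-r}(\cosh r-1)$ increases on $[0,\infty)$,
$$\cosh\|m_t+c_t\|-1\ge(1+1/W)(\cosh\rho-1).$$
By convexity and $\sinh R=\sqrt B$, we have $\cosh\rho\ge a_{t+1}+\sqrt Be_t$. Combining these three inequalities with (3) and $\|p_t\|\le a_t$ gives
$$\langle g_t,p_t\rangle\ge h_t\Big[\big(1+\tfrac1W\big)a_{t+1}-a_t-\tfrac1W+\sqrt Be_t\Big]-2a_t\psi_t.$$

By the upper bound in (4),
$$\big(1+\tfrac1W\big)h_ta_{t+1}\ge\big(1+\tfrac1W\big)h_{t+1}a_{t+1}-2a_t\psi_t-2Q(n_t-n_{t-1}).$$
Summing over $t$, with $h_1=0$, we obtain
$$\sum_t\langle g_t,p_t\rangle\ge\sqrt B\sum_th_te_t-\frac1W\sum_th_t-4\sum_ta_t\Big(\psi_t-\frac{h_t}{4W}\Big)-2Qn_T.$$
By the lower bound in (4), the third sum on the right is at most $h_{T+1}/\gamma=Q\sqrt Jh_{T+1}$. Finally, $n_T\le h_{T+1}$ and $J\ge1$. ∎

From now on, let $\hat g_t$ denote the clipped gradient, with blocks $h_{t,b}c_{t,b}$.

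**Lemma 7.** $\displaystyle\frac1T\sum_{t=1}^T\mathbf E\|\nabla F(\theta_t)-\mathbf E_t\hat g_t\|\le(\sqrt2+\sqrt\Lambda)\frac\sigma{\sqrt W}$.

*Proof.* Blocks with $s_b=0$ contribute nothing. In any other block, the bias has norm at most $\mathbf E_t[\|g_{t,b}\|\mathbf 1\{\|g_{t,b}\|>h_{t,b}\}]$. On this clipping event, $\|g_{t,b}\|^2>v_{t-1,b}/J$, so $v_{t,b}\le2J\|g_{t,b}\|^2$. Call the event *early* if $v_{t,b}\le V_b:=Ts_b^2/B$, and *late* otherwise.

For early events,
$$\sum_{t\text{ early}}\|g_{t,b}\|\le\sqrt{2J}\sum_{t:\,v_{t,b}\le V_b}\frac{\|g_{t,b}\|^2}{\sqrt{v_{t,b}}}\le2\sqrt{2JV_b}=Ts_b\sqrt{\frac2{WB}}.$$
Since $\sum_bs_b\le\sqrt B\sigma$, they contribute at most $\sigma\sqrt{2/W}$ to the average.

The number of late events in block $b$ is at most
$$4J\sum_t\frac{\|g_{t,b}\|^2}{v_{t,b}+V_b}\le4J\log(1+v_{T,b}/V_b).$$
By Jensen's inequality, its expectation is at most $T\Lambda/W$. By Cauchy–Schwarz, the late part of the bias in block $b$ has squared norm at most $s_b^2\Pr_t(\text{late})$. Summing over blocks and averaging over $t$, the late part has mean square at most $\sigma^2\Lambda/W$. ∎

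### C.1 Proof of Theorem 2

The step $u_t$ is chosen before $\omega_t$. Therefore
$$\mathbf E\langle g_t,u_t\rangle=\mathbf E\int_0^1\langle\nabla F(x_t+ru_t),u_t\rangle\,dr=\mathbf E[F(x_{t+1})-F(x_t)],$$
and so $\mathbf E\sum_t\langle g_t,-u_t/\eta\rangle\le\Delta/\eta$.

Sum Lemma 6 over the blocks. Lemma 5 gives $\sum_b\mathbf Eh_{t,b}\le6\sigma\sqrt{BW}$, and $Q\le\sqrt{2B}$. Hence
$$\frac1T\mathbf E\sum_{t,b}h_{t,b}e_{t,b}\le\frac\Delta{\eta\sqrt B\,T}+\frac{6\sigma}{\sqrt W}+26\sigma\sqrt{\frac BT}.\tag{5}$$

Split the iterations into windows $I=\{i,\dots,i+W-1\}$, and fix a block. By step 4,
$$\|c_t-(m_{t+1}-m_t)\|\le1/W+e_t.$$
By (4), $h$ decreases by at most $h_t/(4W)$ in step $t$, so
$$\sum_I|h_{t+1}-h_t|\le h_{i+W}-h_i+\frac1{2W}\sum_Ih_t.$$
Summation by parts, with $\|m_t\|\le R$, now gives
$$\Big\|\sum_Ih_tc_t\Big\|\le\Big[2Rh_{i+W}+\frac{R/2+1}W\sum_Ih_t\Big]+\sum_Ih_te_t.$$
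By Lemma 5, the bracket has root mean square at most $(15R+6)s_b\sqrt W$. Combine the brackets across blocks in the Euclidean norm, and the last terms by summation. This yields
$$\mathbf E\Big\|\sum_I\hat g_t\Big\|\le(15R+6)\sigma\sqrt W+\mathbf E\sum_{t\in I}\sum_bh_{t,b}e_{t,b}.\tag{6}$$

Since $\|\hat g_t\|\le\|g_t\|$, orthogonality of martingale differences gives
$$\mathbf E\Big\|\sum_I(\hat g_t-\mathbf E_t\hat g_t)\Big\|\le\sigma\sqrt W.\tag{7}$$

Each block moves by at most $\eta\sqrt B$ per step, so $\|u_t\|\le\eta B$. The queries in a window thus lie on a path of length at most $\eta BW$. By smoothness, for every $t\in I$,
$$\|\nabla F(\theta_t)\|\le\frac1W\Big\|\sum_{j\in I}\nabla F(\theta_j)\Big\|+L\eta BW.$$
Average over $t$, and apply (5), (6), (7) and Lemma 7:
$$\frac1T\sum_{t=1}^T\mathbf E\|\nabla F(\theta_t)\|\le\frac\Delta{\eta\sqrt B\,T}+L\eta BW+\big(15R+13+\sqrt2+\sqrt\Lambda\big)\frac\sigma{\sqrt W}+26\sigma\sqrt{\frac BT}.$$
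As $\Lambda\ge\log2$ and $R\le\log2+\Lambda/2$, the parenthesis is at most $45\Lambda$. ∎
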